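# HOW WEAK CAN CROSS-TEAM LINKS BE? SHARP STABILITY AND PERFORMANCE LIMITS FOR COMPETING DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the stability and mean-square deviation (MSD) of competing diffusion (CD) depend on the links between the two teams. The existing general analysis fixes these links and lets the step-size $\mu$ vanish. We allow links that are arbitrarily weak, vary in time, or are operated by an opponent who watches the iterates, and we measure them by a lag $\tau$. In strongly monotone games the MSD is $O(\mu)$ uniformly for $\tau\le c/\mu$, and this range has the optimal order. Under a small-gain condition with an optimal threshold, the stability bounds and an explicit MSD formula hold for every lag if the links do not react to the data. If they do, and the noise has $q$ moments, the worst-case MSD has exact order $\mu\log(e\mu\tau)+\mu^2\tau^{2/q}$ for $1/\mu\le\tau\le c\mu^{-q}$. At lags of order $\mu^{-q}$ the algorithm can diverge. Quadratic games provide the matching lower bounds.

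***Index Terms—*** Competing diffusion, Nash equilibrium, weak connectivity, adaptive delays, mean-square deviation

## 1. INTRODUCTION

When two networks compete, each controls its internal communication but has little control over what it hears from the other. News of the opponent may pass through a single faint edge, arrive sporadically, or be released when it suits the opponent. Guarantees for learning in such games should therefore say how much cross-team communication they need.

Vlaski and Sayed [1] proposed the CD algorithm for this setting. Shashkov, Pavan, Cai, and Sayed [2] showed that its steady-state error has second moment $O(\mu)$, fourth moment $O(\mu^2)$, and mean $O(\mu)$. They also gave the MSD up to $o(\mu)$. Their cross-team matrices are constant, and the step-size range, the constants, and the remainder may depend on these matrices in an unspecified way. Their results therefore do not describe what happens at a given step-size as the links weaken.

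Two obstacles stand in the way of a uniform analysis. First, the usual Jordan decomposition [2, 3] needs inference to be much faster than learning, which fails for weak links. Second, links that react to the iterates select which noise realizations are remembered, so the noise no longer averages out.

Several works are close to ours. Zhao, Cai, and Sayed [4] prove an $O(\mu)$ MSD for variants of CD in strongly monotone games over fixed graphs. Multi-team games and a tunable inference step are studied in [5, 6] (see the account in [7]). Wei and Wang [7] compute the bias for a particular quadratic zero-sum game, including under weak coupling, and show that this game is stable on every fixed topology. In their benchmark $\mu$ exceeds the spectral gap of the inference step. They leave non-quadratic losses and time-varying graphs open. Deterministic equilibrium seeking over time-varying graphs is treated in [8].

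It is classical that dominance conditions make iterations tolerate delays, both without noise [9] and with vanishing step-sizes [10]. A version for asynchronous games appears in [11]. Constant step-size stochastic approximation with delays is analyzed in [12], and stochastic gradient descent with data-dependent delays in [13]. To our knowledge, none of these works determines the steady-state error caused by adaptive delays longer than $1/\mu$.

Our contributions are the three theorems below. Theorem 1 contains the stability theorem of [2] and gives the following orders, with constants independent of the cross-team weights. Here (M) is a monotonicity condition and (D) is a small-gain condition.

| Links | Range | MSD | Mean error |
|---|---|---|---|
| oblivious | (M), $\tau\le c/\mu$ | $\mu$ | $\mu$ |
| oblivious | (D), every $\tau$ | $\mu$ | $\mu$ |
| adaptive | (M), $\tau\le c/\mu$ | $\mu$ | $\mu\sqrt\tau$ |
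| adaptive | (D), $1/\mu\le\tau\le c\mu^{-q}$ | $\mu\log(e\mu\tau)+\mu^2\tau^{2/q}$ | $\sqrt{\mu\log(e\mu\tau)}+\mu\tau^{1/q}$ |

Theorem 2 gives MSD formulas with an explicit uniform remainder. Theorem 3 shows that the orders of both lag limits, the threshold in (D), and the adaptive rates cannot be improved.

## 2. PROBLEM STATEMENT AND CD ALGORITHM

Team $t\in\{1,2\}$ consists of the agents in $\mathcal N^{(t)}$, and $t'$ denotes the other team. The two problems are

$$\min_{x\in\mathbb R^{M_1}}J^{(1)}(x,y),\qquad \min_{y\in\mathbb R^{M_2}}J^{(2)}(x,y),\qquad J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kJ_k. \tag{1}$$

Team $t$ uses the step-size $r_t\mu$, where $r_1,r_2\in(0,1]$ are fixed. For $k\in\mathcal N^{(t)}$, let $g_k(w,v)$ be $r_t$ times the gradient of $J_k$ in the team's own strategy $w$ when the opponent plays $v$. For $z=\mathrm{col}\{x,y\}$, put

$$F(z)=\mathrm{col}\Big\{\sum_{k\in\mathcal N^{(1)}}p_kg_k(x,y),\ \sum_{k\in\mathcal N^{(2)}}p_kg_k(y,x)\Big\}. \tag{2}$$

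### 2.1. The CD Algorithm with Varying Links

Agent $k\in\mathcal N^{(t)}$ stores a strategy $w_{k,i}$ and an estimate $v_{k,i}$ of the opposing strategy. We write $z_{k,i}$ for this pair, arranged in the order $(x,y)$. From deterministic values at $i=0$, the agent performs within-team diffusion and cross-team inference:

$$w_{k,i}=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}\big[w_{\ell,i-1}-\mu g_\ell(w_{\ell,i-1},v_{\ell,i-1})-\mu s_{\ell,i}\big], \tag{3a}$$

$$v_{k,i}=\sum_{\ell\in\mathcal N^{(t')}}b_{\ell k,i}\,w_{\ell,i-1}+\sum_{\ell\in\mathcal N^{(t)}}b_{\ell k,i}\,v_{\ell,i-1}. \tag{3b}$$

Here $s_{\ell,i}$ is gradient noise. We call the family $\{b_{\ell k,i}\}$ a *schedule*. Constant schedules give the algorithm of [1, 2].

Let $B_i^{(t)}=[b_{\ell k,i}]_{\ell,k\in\mathcal N^{(t)}}$, and let $\|\cdot\|_{\rm col}$ be the largest column sum. A schedule has *lag* $\tau\in\mathbb N$ if, almost surely,

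$$\|B^{(t)}_{i+1}\cdots B^{(t)}_{i+\tau}\|_{\rm col}\le\tfrac12\qquad\text{for all } i\ge0,\ t\in\{1,2\}. \tag{4}$$

Thus at least half of each estimate is renewed in any $\tau$ steps. A schedule is *persistent* if $B^{(t)}_{j+1}\cdots B^{(t)}_i\to0$ as $i\to\infty$, for all $j$ and $t$. This is weaker than having a finite lag, since it permits ever longer outages. A deterministic schedule is called *oblivious*. A general schedule may depend on the iterates and is called *adaptive*.

## 3. THEORETICAL ANALYSIS

We list the assumptions, derive an error recursion and two lemmas, and then prove the stability and performance theorems.

Let $F(z^\star)=0$. The point $z^\star$ is a Nash equilibrium when each team's cost is convex in its own strategy. **We place the origin at $z^\star$**, so iterates and errors coincide. Define

$$Z_i=\max_k\|z_{k,i}\|,\qquad \beta_i=\max_k\|\mathbb E z_{k,i}\|,\qquad \|X\|_q=(\mathbb E\|X\|^q)^{1/q}.$$

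The noise and the schedule are adapted to a filtration $(\mathcal F_i)$.

**Assumption 1 (Combination weights).** Each $A^{(t)}=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $(p_k)_{k\in\mathcal N^{(t)}}$ summing to one. The weights $b_{\ell k,i}$ are nonnegative and sum to one over $\ell\in\mathcal N^{(1)}\cup\mathcal N^{(2)}$. □

Under [2, Assumption 1], $B^{(t)}$ is constant and primitive, and has a column sum below one. Its spectral radius is then below one, so the schedule is oblivious with finite lag. This lag can be arbitrarily large: a single incoming link of weight $\alpha$ forces $\tau\ge1/(2\alpha)$.

**Assumption 2 (Local gradients).** Each $g_k$ is $L$-Lipschitz, and there are matrices $H_k^w,H_k^v$ such that

$$\|g_k(w,v)-g_k(0,0)-H_k^ww-H_k^vv\|\le L(\|w\|^2+\|v\|^2). \tag{5}$$

□

This follows from [2, Assumption 3] after enlarging $L$. We denote by $H$ the Jacobian of $F$ at the origin.

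**Assumption 3 (Game).** One of the following holds.

- **(M)** There are $\Lambda\succ0$ and $\nu>0$ with $z^{\mathsf T}\Lambda F(z)\ge\nu\|z\|^2$ for all $z$.
- **(D)** There are $\nu^{(t)}>0$ with $w^{\mathsf T}\sum_{k\in\mathcal N^{(t)}}p_kg_k(w,0)\ge\nu^{(t)}\|w\|^2$ for all $w$. Each $g_k(w,\cdot)$ is $\delta_k$-Lipschitz, and the numbers $\delta^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k\delta_k$ satisfy $\delta^{(1)}\delta^{(2)}<\nu^{(1)}\nu^{(2)}$. □

Every strongly monotone game satisfies (M), with $\Lambda=\mathrm{diag}\{I/r_1,I/r_2\}$. Assumption 2 of [2] gives (M) with $\Lambda=I$. Here we read its $\nu_{\rm eff}$ as a lower eigenvalue bound, as the strong monotonicity asserted there requires. If teammates share the same mixed Hessian, that assumption also gives (D), by the arithmetic-geometric mean inequality. Finally, (D) implies (M): enlarge the $\delta^{(t)}$ slightly to make them positive and take $\Lambda=\mathrm{diag}\{\delta^{(2)}I,\delta^{(1)}I\}$.

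**Assumption 4 (Gradient noise).** For some $q\ge2$ and $\sigma>0$,

$$\mathbb E(s_{k,i}\mid\mathcal F_{i-1})=0,\qquad \mathbb E(\|s_{k,i}\|^q\mid\mathcal F_{i-1})\le\sigma^q(1+\|z_{k,i-1}\|)^q. \tag{6}$$

□

The noise model of [2] satisfies this with $q=4$. Let $s_i=\mathrm{col}_k\{s_{k,i}\}$, $s_0=0$, and $\bar s_i=\mathrm{col}_t\{\sum_{k\in\mathcal N^{(t)}}p_ks_{k,i}\}$. The last assumption plays the role of [2, Assumption 5] and is needed only in Theorem 2.

**Assumption 5 (Noise covariance).** There are a matrix $S$ and $\gamma\in(0,1]$ such that, as $i\to\infty$,

$$\|\mathbb E\,\bar s_i\bar s_i^{\mathsf T}-S\|\le L\,\mathbb E(Z_{i-1}^\gamma+Z_{i-1}^2)+o(1). \tag{7}$$

□

Throughout, $c,C>0$ may depend on the game, the $r_t$, the $A^{(t)}$, and the constants in the assumptions. **They do not depend on $\mu$, $\tau$, the schedule, or the initial values.** We set

$$h=\lceil1/\mu\rceil,\qquad T=\max\{\tau,h\}.$$

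### 3.1. Error Recursion

Unrolling (3b) gives $v_{k,i}=\sum_{j=0}^i\omega_{k,i}(j)\,\xi_{k,i,j}$, where $\omega_{k,i}$ is a probability vector determined by the schedule. The point $\xi_{k,i,j}$ is a convex combination of the opposing strategies at time $j$ and, for $j=0$, of the initial estimates. For $1\le n\le i$,

$$\sum_{j<n}\omega_{k,i}(j)\le\|B^{(t)}_{n+1}\cdots B_i^{(t)}\|_{\rm col}. \tag{8}$$

Under (4), the ages $i-j>m\tau$ therefore have total weight at most $2^{-m}$. If $\theta=e^{-\eta/T}$ with $0\le\eta\le1/4$, it follows that

$$\sum_j\omega_{k,i}(j)(i-j)\theta^{j-i}\le C\tau,\qquad \sum_j\omega_{k,i}(j)\theta^{j-i}\le1+C\eta, \tag{9}$$

with an absolute constant $C$. Indeed, the first sum is at most $\tau\sum_{m\ge0}2^{-m}(m+1)e^{(m+1)/4}$. The second bound follows from $\theta^{-n}-1\le(\eta n/T)\theta^{-n}$.

For a sequence $u_j=\mathrm{col}\{u_j^{(1)},u_j^{(2)}\}$, define a delayed version of $F$ by

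$$(F_iu)^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k\,g_k\Big(u_i^{(t)},\ \sum_j\omega_{k,i}(j)u_j^{(t')}\Big). \tag{10}$$

Let $\mathcal H_i$ be the same operator for the linearized gradients $H_k^ww+H_k^vv$. These inherit (M) or (D), as one sees by scaling the arguments toward zero. For scalar sequences, write $(\Omega a)_i=a_i+\sum_k\sum_j\omega_{k,i}(j)a_j$.

The centroid $\bar z_i$ has blocks $\bar z_i^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kw_{k,i}$. The disagreement is $e_i=\max_{t}\max_{k\in\mathcal N^{(t)}}\|w_{k,i}-\bar z_i^{(t)}\|$ for $i\ge1$, and we put $e_0=2Z_0$. Then $\|\xi_{k,i,j}-\bar z_j^{(t')}\|\le e_j$, and so $Z_i\le(\Omega(\|\bar z\|+e))_i$. Averaging (3a) gives

$$\bar z_i=\bar z_{i-1}-\mu F_{i-1}\bar z-\mu\bar s_i-\mu d_{i-1},\qquad\|d_i\|\le C(\Omega e)_i. \tag{11}$$

By (5) and $F(0)=0$, we also have

$$\bar z_i=\bar z_{i-1}-\mu\mathcal H_{i-1}\bar z-\mu\bar s_i-\mu\rho_{i-1},\qquad\|\rho_i\|\le C\big((\Omega e)_i+Z_i^2\big). \tag{12}$$

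The powers of $A^{(t)\mathsf T}-\mathbb 1p^{\mathsf T}$ decay geometrically. Hence (3a) yields, for a constant $\lambda\in(0,1)$,

$$e_i\le C\lambda^iZ_0+C\mu\sum_{j=1}^i\lambda^{i-j}(1+Z_{j-1}+\|s_j\|). \tag{13}$$

### 3.2. Two Lemmas

The first lemma is a small-gain argument in the tradition of [9]. In it, $|\cdot|$ is either the Euclidean norm along one sample path or, for an oblivious schedule, any norm $\|\cdot\|_r$ with $1\le r\le q$. Write

$$[a]_n=\max_{0\le i\le n}\theta^{n-i}|a_i|,\qquad[a]_\infty=\limsup_{i\to\infty}|a_i|.$$

**Lemma 1 (Perturbed recursion).** *There are constants $c,C$ and $\eta\in(0,1/4]$ with the following property. Let $\mu\le c$. Assume (D) with a persistent schedule, or (M) with lag $\tau\le c/\mu$. Take $\theta=1$ or, if the schedule has lag $\tau$, $\theta=e^{-\eta/T}$. Then every solution of*

$$u_i=u_{i-1}-\mu F_{i-1}u+\mu f_{i-1} \tag{14}$$

*satisfies $[u]_n\le C(\theta^n|u_0|+[f]_n)$. If $|u_0|$ and $\sup_i|f_i|$ are finite, then also $[u]_\infty\le C[f]_\infty$. The same holds with $\mathcal H_i$ in place of $F_i$.*

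*Proof.* We have $\theta\ge1-\eta\mu$. For $\eta<\kappa\le1/\mu$, summing a geometric series shows that

$$|a_i|\le(1-\kappa\mu)|a_{i-1}|+\mu|a'_{i-1}|\ \ \forall i\quad\Longrightarrow\quad[a]_n\le\theta^n|a_0|+\frac{[a']_n}{\kappa-\eta}. \tag{15}$$

By (9), or by convexity when $\theta=1$,

$$\Big[\sum_j\omega_{k,\cdot}(j)a_j\Big]_n\le(1+C\eta)[a]_n. \tag{16}$$

Under (D), expanding the square gives $\|w-\mu\sum_kp_kg_k(w,0)\|\le(1-\mu\nu^{(t)}+\mu^2L^2)\|w\|$. Therefore

$$[u^{(t)}]_n\le\theta^n|u_0|+\frac{(1+C\eta)\,\delta^{(t)}[u^{(t')}]_n+[f]_n}{\nu^{(t)}-\mu L^2-\eta}.$$

For small $\eta$ and $c$, the product of the two gains is bounded by a constant below one. Substituting one inequality into the other proves the first claim. Taking $\theta=1$ shows that $u$ is bounded when $f$ is. For bounded sequences, (15) holds for $[\cdot]_\infty$ without the initial term, and (16) holds for $[\cdot]_\infty$ by (8) and persistence. The same substitution proves the second claim.

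Under (M), there is a constant $\kappa>0$ with $\|z-\mu F(z)\|_\Lambda\le(1-\kappa\mu)\|z\|_\Lambda$, where $\|z\|_\Lambda^2=z^{\mathsf T}\Lambda z$. Take $\eta\le\kappa/2$. Since $F_i0=0$, (16) gives $[F_\cdot u]_n\le C[u]_n$. Summing the increments in (14), we obtain for $j\le i\le n$

$$\theta^{n-i}|u_i-u_j|\le C\mu(i-j)\theta^{j-i}([u]_n+[f]_n).$$

By (9), $[F_\cdot u-F(u_\cdot)]_n\le C\mu\tau([u]_n+[f]_n)$. Applying (15) in the $\Lambda$-norm gives

$$[u]_n\le C\big(\theta^n|u_0|+[f]_n+\mu\tau[u]_n\big).$$

The last term is absorbed when $c$ is small. The second claim follows by taking $\theta<1$ and $n\to\infty$. □

We next recall three inequalities for a real martingale with differences $D_j$, partial sums $\Sigma_n$, and $V=\sum_j\mathbb E(D_j^2\mid\mathcal F_{j-1})$. For $q\ge2$, the Burkholder and Rosenthal inequalities [14] give

$$\|\Sigma_n\|_q^2\le C_q\sum_{j\le n}\|D_j\|_q^2,\qquad\mathbb E\max_n|\Sigma_n|^q\le C_q\Big(\mathbb EV^{q/2}+\sum_j\mathbb E|D_j|^q\Big). \tag{17}$$

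If $|D_j|\le b$ and $V\le v$, Freedman's inequality [15] gives

$$\mathbb P\big(\max_n|\Sigma_n|\ge x\big)\le2\exp\big(-x^2/(2v+2bx/3)\big). \tag{18}$$

The second lemma bounds the largest noise excursion that a schedule can select. Its logarithmic term is familiar from the Ornstein–Uhlenbeck process [16], and related bounds for families of martingales appear in [17]. We use a Fuk–Nagaev type truncation [18] so that the polynomial term carries no logarithm.

**Lemma 2 (Noise excursions).** *Let $\mu\le1/2$ and $h\le T\le\mu^{-q}$. Let $s_1,\dots,s_T$ be vector martingale differences with $\mathbb E(\|s_j\|^q\mid\mathcal F_{j-1})\le\sigma_j^q$, where $\sigma_j\ge1$ is $\mathcal F_{j-1}$-measurable. Then*

$$\Big\|\max_{|I|\le h}\big\|\mu\sum_{j\in I}s_j\big\|\Big\|_q\le C\varepsilon\,\big\|\max_j\sigma_j\big\|_q,\qquad\varepsilon=\sqrt{\mu\log(e\mu T)}+\mu T^{1/q}, \tag{19}$$

*where $I$ ranges over intervals and $C$ depends only on $q$ and the dimension.*

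*Proof.* We may assume that $s_j$ is scalar and, by passing to running maxima, that $\sigma_j$ is nondecreasing. Cut $[1,T]$ into $N\le2\mu T$ blocks of length $h$, the last possibly shorter. Let $Y(s)$ be the maximum of $|\mu\sum_{j\in I}s_j|$ over initial segments $I$ of these blocks. The maximum in (19) is at most $3Y(s)$.

Put $\mathcal L=\log(e\mu T)$ and $\Gamma=(\mu\mathcal L)^{-1/2}$. Let $s'_j$ be $s_j1\{|s_j|\le\Gamma\sigma_j\}$ minus its conditional mean, and let $s''_j=s_j-s'_j$.

*Large values.* The conditional second and $q$-th moments of $s_j''$ are at most $\Gamma^{2-q}\sigma_j^2$ and $2^q\sigma_j^q$. Applying (17) in each block and summing gives

$$\mathbb EY(s'')^q\le CN\big((\mu\Gamma^{2-q})^{q/2}+\mu^{q-1}\big)\mathbb E\sigma_T^q.$$

Since $\mathcal L\le1+q\log(1/\mu)$,

$$(\mu\Gamma^{2-q})^{q/2}=\mu^{q-1}(\mu^{q-2}\mathcal L^q)^{(q-2)/4}\le C\mu^{q-1}.$$

Hence $\|Y(s'')\|_q\le C\mu T^{1/q}\|\sigma_T\|_q$.

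*Small values.* Let $m_j=\lceil\log_2\sigma_j\rceil$. For $m\ge0$, set

$$U_m=(\mu\mathcal L)^{-1/2}\,Y\big((2^{-m}s_j'1\{m_j=m\})_j\big).$$

After multiplication by $\mu$, the differences defining $U_m$ are bounded by $2\sqrt{\mu/\mathcal L}$. Their conditional variances sum to at most $2\mu$ in each block. They vanish before the first time $j$ with $m_j\ge m$, and the event that this time equals $j$ belongs to $\mathcal F_{j-1}$. Conditioning on that event and using (18), we get for $x\ge6$

$$\mathbb P(U_m\ge x)\le2Ne^{-x^2\mathcal L/(4+4x/3)}\,\mathbb P(m_T\ge m)\le2e^{1-x/2}\,\mathbb P(m_T\ge m),$$

because $N\le e^{\mathcal L}$ and $\mathcal L\ge1$. Also $U_m=0$ when $m_T<m$. Thus $\mathbb EU_m^{2q}\le C\,\mathbb P(m_T\ge m)$.

The arithmetic-geometric mean inequality gives $2^mU_m\le2^{(m-m_T)/2}(2^{m_T}+2^mU_m^2)$. Therefore

$$\frac{Y(s')}{\sqrt{\mu\mathcal L}}\le\sum_{m\le m_T}2^mU_m\le C\big(2^{m_T}+\max_m2^mU_m^2\big).$$

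The $q$-th moment of the right side is at most

$$C\,\mathbb E2^{qm_T}+C\sum_m2^{qm}\,\mathbb P(m_T\ge m)\le C\,\mathbb E\sigma_T^q.$$

Adding the two parts proves (19). □

### 3.3. Stability and Performance

The effect of an adaptive schedule is described by

$$\varphi(\mu,\tau)=\begin{cases}\mu\sqrt\tau,&\mu\tau\le1,\\[2pt] \sqrt{\mu\log(e\mu\tau)}+\mu\tau^{1/q},&\mu\tau>1.\end{cases} \tag{20}$$

The quantity $\varepsilon$ in (19) is within constant factors of $\sqrt\mu+\varphi$.

**Theorem 1 (Uniform stability).** *Under Assumptions 1–4, there are $c,C>0$ such that the following hold for all $\mu\le c$.*

*(a) Let the schedule be oblivious. Assume (M) with lag $\tau\le c/\mu$, or (D) with persistence. Then*

$$\limsup_{i\to\infty}\|Z_i\|_q\le C\sqrt\mu,\qquad\limsup_{i\to\infty}\beta_i\le C\mu. \tag{21}$$

*(b) Let the schedule be adaptive with lag $\tau$. Assume (M) with $\tau\le c/\mu$, or (D) with $\tau\le c\mu^{-q}$. Then*

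$$\|Z_i\|_q\le Ce^{-ci/T}Z_0+C\big(\sqrt\mu+\varphi(\mu,\tau)\big)\quad\forall i,\qquad\limsup_{i\to\infty}\beta_i\le C\varphi(\mu,\tau). \tag{22}$$

For $q=4$ and a constant schedule, (21) gives all three conclusions of [2, Theorem 1].

*Proof.* All $\|Z_i\|_q$ are finite, by induction. Following an idea of Tsitsiklis [10], we remove a filtered copy of the noise. Let

$$\psi_0=0,\qquad\psi_i=(1-\mu)\psi_{i-1}+\mu\bar s_i.$$

By (11), $u=\bar z+\psi$ solves (14) with $\|f_i\|\le C(\Omega(e+\|\psi\|))_i$. Lemma 1 and (16) give

$$[Z]_n\le C(\theta^nZ_0+[e]_n+[\psi]_n).$$

For small $\mu$ we have $\theta\ge\sqrt\lambda$, so (13) gives $[e]_n\le C(\theta^nZ_0+\mu+\mu[Z]_n+\mu[s]_n)$. Absorbing $\mu[Z]_n$ leaves

$$[Z]_n\le C\big(\theta^nZ_0+\mu+\mu[s]_n+[\psi]_n\big). \tag{23}$$

*Part (a).* Use $|\cdot|=\|\cdot\|_q$ and $\theta=1$. By (6) and (17),

$$\|s_i\|_q\le C(1+\|Z_{i-1}\|_q),\qquad\|\psi_i\|_q^2\le C\mu^2\sum_{j\le i}(1-\mu)^{2(i-j)}\|s_j\|_q^2.$$

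Thus (23) gives $[Z]_n\le CZ_0+C\sqrt\mu(1+[Z]_n)$, and $\|Z_i\|_q$ is bounded for small $\mu$. We can now repeat the derivation of (23) with $[\cdot]_\infty$ and no initial term. The result is $[Z]_\infty\le C\sqrt\mu(1+[Z]_\infty)$, which proves the moment bound.

By (13), $\limsup\|e_i\|_q\le C\mu$. Hence $\limsup\mathbb E\|\rho_i\|\le C\mu$ in (12). The operators $\mathcal H_i$ are deterministic, so we may take expectations in (12) and apply Lemma 1. This gives $\limsup\|\mathbb E\bar z_i\|\le C\mu$. Finally, $\beta_i\le(\Omega(\|\mathbb E\bar z\|+\mathbb Ee))_i$, and persistence completes the proof of (21).

*Part (b), moments.* Use (23) along each sample path, with $\theta=e^{-\eta/T}$. Fix $n$. For $0\le m<n/T$, let $W_m$ be the set of positive integers in $(n-(m+1)T,\,n-mT]$. Put

$$X_m=\max_{I\subset W_m,\ |I|\le h}\Big\|\mu\sum_{j\in I}s_j\Big\|,\qquad X=\sum_me^{-\eta m}X_m,$$

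where $I$ ranges over intervals. An interval $I$ of length at most $h$ that ends at $i\le n$ meets at most two consecutive windows. Therefore $\|\mu\sum_{j\in I}s_j\|\le C\theta^{i-n}X$. In particular, $\mu[s]_n\le CX$.

To bound $\psi_i$, cut $[1,i]$ into blocks of length $h$, going backward from $i$. By summation by parts, the block ending at $i-lh$ contributes at most

$$C(1-\mu)^{lh}\theta^{i-lh-n}X\le Ce^{-(1-\eta)l}\theta^{i-n}X.$$

Summing over $l$ gives $[\psi]_n\le CX$.

Let $\mathcal Z_n=\|[Z]_n\|_q$. For $j\in W_m$ we have $Z_{j-1}\le e^\eta[Z]_{n-mT}$. Lemma 2, with $\sigma_j=C(1+Z_{j-1})$, gives $\|X_m\|_q\le C\varepsilon(1+\mathcal Z_{n-mT})$. Hence

$$\mathcal Z_n\le C(\theta^nZ_0+\varepsilon)+C\varepsilon\sum_{0\le m<n/T}e^{-\eta m}\mathcal Z_{n-mT}. \tag{24}$$

In the stated ranges of $\mu$ and $\tau$, $\varepsilon$ tends to zero uniformly as $c\to0$. Choose $c$ so that $C\varepsilon\sum_{m\ge0}e^{-\eta m/2}\le1/2$. The sequence $\chi_n=\theta^{n/2}Z_0+\varepsilon$ satisfies $\chi_{n-mT}\le e^{\eta m/2}\chi_n$. Dividing (24) by $\chi_n$ and maximizing over any finite horizon gives $\mathcal Z_n\le2C\chi_n$. This is the first bound in (22).

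*Part (b), mean.* If $\mu\tau>1$, then $\varphi\ge\sqrt\mu$ and it suffices to use $\beta_i\le\|Z_i\|_q$. Now let $\mu\tau\le1$. We know that $\limsup\|Z_i\|_q\le C\sqrt\mu$ and, by (13), that $\limsup\|e_i\|_2\le C\mu$. Put $\Delta_i=\max_k\|z_{k,i}-\bar z_i\|$. The bound on ages gives

$$\Delta_i\le C\sum_{m\ge0}2^{-m}\max_{\substack{0\le j\le i\\ i-j\le(m+1)\tau}}\big(e_j+\|\bar z_i-\bar z_j\|\big).$$

Consider a window of length $l=(m+1)\tau$, and take upper limits as $i\to\infty$. The maximum of $e_j$ has $L^2$ norm at most $C\mu\sqrt l$, by summing squares. Since $\|\bar z_j-\bar z_{j-1}+\mu\bar s_j\|\le C\mu Z_{j-1}$, Doob's inequality bounds the $L^2$ norm of $\max_j\|\bar z_i-\bar z_j\|$ by $C(\mu^{3/2}l+\mu\sqrt l)$. Both norms are $O(l)$ uniformly in $i$, so the upper limit can be taken inside the sum. As $\mu\tau\le1$, we obtain

$$\limsup_{i\to\infty}\|\Delta_i\|_2\le C\mu\sqrt\tau. \tag{25}$$

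Averaging (3a) and using (5) gives

$$\bar z_i=(I-\mu H)\bar z_{i-1}-\mu\bar s_i-\mu\rho'_{i-1},\qquad\|\rho'_i\|\le C(\Delta_i+Z_i^2). \tag{26}$$

Condition (M) holds in both cases, so $\|(I-\mu H)^n\|\le C(1-c\mu)^n$. Taking expectations gives $\limsup\|\mathbb E\bar z_i\|\le C\mu\sqrt\tau$. We conclude from $\beta_i\le\|\mathbb E\bar z_i\|+\mathbb E\Delta_i$. □

For the performance result, fix $k\in\mathcal N^{(1)}$ and $\ell\in\mathcal N^{(2)}$. Let $R_i$ be the second-moment matrix of $\mathrm{col}\{w_{k,i},w_{\ell,i}\}$. The traces of its diagonal blocks are the MSDs of these two agents. For an oblivious schedule, define square matrices $\Phi_{i,j}$ of size $M_1+M_2$ as the impulse response of the linearized recursion:

$$u_0=0,\quad u_i=u_{i-1}-\mu\mathcal H_{i-1}u+a_i\quad\Longrightarrow\quad u_i=\sum_{j=1}^i\Phi_{i,j}a_j. \tag{27}$$

**Theorem 2 (Uniform performance).** *Let Assumptions 1–5 hold with $q\ge4$, and let $\mu\le c$.*

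*(a) Under the hypotheses of Theorem 1(a),*

$$\limsup_{i\to\infty}\|R_i-\Pi_i\|\le C\mu^{1+\gamma/2},\qquad\Pi_i=\mu^2\sum_{j=1}^i\Phi_{i,j}S\Phi_{i,j}^{\mathsf T}. \tag{28}$$

*If the schedule is constant, then*

$$\lim_{i\to\infty}\Pi_i=\frac{\mu^2}{2\pi}\int_{|\zeta|=1}G(\zeta)SG(\zeta)^*\,|d\zeta|,\qquad G(\zeta)=\big((\zeta-1)I+\mu H(\zeta)\big)^{-1}. \tag{29}$$

*Here $H(\zeta)$ has $(t,t)$ block $\sum_{k\in\mathcal N^{(t)}}p_kH_k^w$ and $(t,t')$ block $\sum_{k\in\mathcal N^{(t)}}p_k\pi_k(\zeta)H_k^v$, where*

$$\pi_k(\zeta)=\big[(\zeta I-B^{(t)\mathsf T})^{-1}(I-B^{(t)\mathsf T})\mathbb 1\big]_k.$$

*(b) Under (M), every adaptive schedule with lag $\tau\le c/\mu$ satisfies*

$$\limsup_{i\to\infty}\|R_i-\mu P\|\le C\mu\big(\mu^{\gamma/2}+\sqrt{\mu\tau}\big),\qquad\text{where } HP+PH^{\mathsf T}=S. \tag{30}$$

Thus the cross-team links do not affect the leading MSD term when $\mu\tau\to0$. Under (D), formula (29) gives their effect at every link strength.

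*Proof.* (a) Lemma 1 with $\theta=1$ gives $\|u_i\|\le(C/\mu)\max_j\|a_j\|$ in (27). Choosing the $a_j$ as signed coordinate vectors, one matrix entry at a time, gives $\sum_j\|\Phi_{i,j}\|\le C/\mu$.

Next, apply a single impulse $a$ at time $j$ and subtract $(1-\mu)^{i-j}a\,1\{i\ge j\}$ from the response. The difference solves the linear version of (14) with $\|f_i\|\le C\|a\|$, and $f_i\to0$ by persistence. Lemma 1 gives $\|\Phi_{i,j}\|\le C$, and so

$$\sum_j\|\Phi_{i,j}\|^2\le C/\mu,\qquad\lim_{i\to\infty}\Phi_{i,j}=0\ \text{ for each } j. \tag{31}$$

Let $\hat z_i=-\mu\sum_j\Phi_{i,j}\bar s_j$. By (7) and Theorem 1, $\limsup_j\|\mathbb E\bar s_j\bar s_j^{\mathsf T}-S\|\le C\mu^{\gamma/2}$. Orthogonality of martingale differences and (31) give

$$\limsup_{i\to\infty}\|\mathbb E\hat z_i\hat z_i^{\mathsf T}-\Pi_i\|\le C\mu^{1+\gamma/2}.$$

By (12), $\bar z-\hat z$ solves the linear version of (14) with $f=-\rho$. Since $q\ge4$, we have $\limsup\|\rho_i\|_2\le C\mu$. Lemma 1 and (13) then show that $\mathrm{col}\{w_{k,i},w_{\ell,i}\}$ is asymptotically within $C\mu$ of $\hat z_i$ in $L^2$. Both vectors have asymptotic $L^2$ norm at most $C\sqrt\mu$. Their second-moment matrices therefore differ by at most $C\mu^{3/2}$ in the limit, which proves (28).

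For a constant schedule and $1\le j<i$,

$$\omega_{k,i}(j)=\big[(B^{(t)\mathsf T})^{i-j-1}(I-B^{(t)\mathsf T})\mathbb 1\big]_k,$$

and $\omega_{k,i}(i)=0$. The weights at $j=0$ play no role because $u_0=0$. Thus (27) is time-invariant, with an absolutely summable impulse response. Transforming (27) shows that $G$ exists on the unit circle and that the transfer function is $\zeta G(\zeta)$. Parseval's identity gives (29).

(b) Repeat the comparison with (26) in place of (12) and $(I-\mu H)^{i-j}$ in place of $\Phi_{i,j}$. By (25), $\limsup\|\rho_i'\|_2\le C\mu\sqrt\tau$. The second-moment matrices now differ by at most $C\mu^{3/2}\sqrt\tau$. The corresponding $\Pi_i$ converge to a matrix $\Pi=O(\mu)$ satisfying

$$H\Pi+\Pi H^{\mathsf T}=\mu S+\mu H\Pi H^{\mathsf T}.$$

By (M), the eigenvalues of $H$ have positive real parts, so the linear map on the left is invertible. Hence $\Pi=\mu P+O(\mu^2)$. □

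## 4. TIGHTNESS RESULTS FOR QUADRATIC GAMES

We now test Theorem 1 on quadratic games that can be analyzed exactly. All strategies are scalar and $r_1=r_2=1$.

**Theorem 3 (Lower bounds).**

*(a) For each $a\in(0,1)$, there is a game that satisfies (M) and [2, Assumptions 2–3], has $\delta^{(1)}\delta^{(2)}=(1+3a)\nu^{(1)}\nu^{(2)}$, and has the following property. For every small $\mu$, some constant schedule satisfying [2, Assumption 1], with lag $\lceil224/(a\mu)\rceil$, makes $\beta_i$ grow exponentially from a suitable initial state.*

*(b) There is a game satisfying (D) with the following property. For all $\mu\le1/2$ and $\tau\ge2$, some noise obeying (6) with $\sigma=1$ and some adaptive schedule of lag $\tau$ give*

$$\limsup_{i\to\infty}\beta_i\ge c\,\varphi(\mu,\tau),\qquad\limsup_{i\to\infty}\|Z_i\|_2\ge c\big(\sqrt\mu+\varphi(\mu,\tau)\big).$$

*(c) There is a game satisfying (D) with the following property. For all $\mu\le1/2$ and $\tau\ge5(4/\mu)^q$, some noise obeying (6) with $\sigma=1$ and some adaptive schedule of lag $\tau$ give $\limsup_i\mathbb EZ_i=\infty$ from a suitable initial state.*

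*Proof.* (a) Team 1 has agents 1 and 2, with $A^{(1)}=\frac12\mathbb 1\mathbb 1^{\mathsf T}$. Team 2 has agent 3. Take

$$J_1=\tfrac12x^2-2(1+a)xy,\qquad J_2=\tfrac12x^2+4axy,\qquad J_3=\tfrac12y^2-xy.$$

Then $F=\mathrm{col}\{x-(1-a)y,\ y-x\}$, and condition (7) of [2] reads $4>(2-a)^2$. Also $\nu^{(1)}=\nu^{(2)}=\delta^{(2)}=1$ and $\delta^{(1)}=1+3a$.

Agents 1 and 2 hold a common strategy $x_i$, and agent 3 holds $y_i$. With $\alpha=a\mu/56$, use the inference steps

$$v_{1,i}=(1-\alpha)y_{i-1}+\alpha v_{2,i-1},\qquad v_{2,i}=\alpha v_{1,i-1}+(1-\alpha)v_{2,i-1},\qquad v_{3,i}=\tfrac12x_{i-1}+\tfrac12v_{3,i-1}.$$

Both matrices $B^{(t)}$ are primitive. The vectors $(B^{(1)\mathsf T})^n\mathbb 1$, $n\ge0$, are entrywise nonincreasing in $n$. Their sum is $\mathrm{col}\{\frac2{1-\alpha},\frac1\alpha+\frac2{1-\alpha}\}$, whose entries are at most $2/\alpha$. Hence the schedule has lag $\lceil4/\alpha\rceil$.

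We look for a solution of the mean recursion proportional to $\zeta^i$, with $\zeta>1$. The inference steps give

$$v_2=\vartheta v_1,\qquad v_1=\frac{(1-\alpha)y}{\zeta-\alpha\vartheta},\qquad v_3=\frac{x}{2\zeta-1},\qquad\text{where }\vartheta=\frac{\alpha}{\zeta-1+\alpha}.$$

The gradient steps then admit a nonzero solution if

$$\Big(1+\frac{\zeta-1}\mu\Big)^2(2\zeta-1)(\zeta-\alpha\vartheta)=(1-\alpha)(1+a-2a\vartheta).$$

At $\zeta=1+a\mu/8$ we have $\vartheta=1/8$. As $\mu\to0$, the left side tends to $(1+a/8)^2$ and the right side to the larger number $1+3a/4$. For large $\zeta$, the left side is larger. So for small $\mu$ there is a root $\zeta>1$.

(b) Take one agent per team, with $J_1=\frac12(x-y)^2$ and $J_2=\frac12y^2$, and start from zero. Only Team 2 has noise, which is i.i.d. and symmetric. With $v_i$ denoting Team 1's estimate,

$$y_i=(1-\mu)y_{i-1}-\mu s_i,\qquad x_i=(1-\mu)x_{i-1}+\mu v_{i-1}.$$

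The link into Team 2 always has weight one. The link into Team 1 sets $v_i=y_{i-1}$ if $\tau$ divides $i-1$ or if $y_{i-1}>v_{i-1}$. Otherwise it sets $v_i=v_{i-1}$. This schedule has lag $\tau$, and

$$v_{m\tau+1+j}=\max_{0\le l\le j}y_{m\tau+l},\qquad0\le j<\tau.$$

Put $n=\lfloor\tau/2\rfloor\ge\tau/3$ and $\mathcal G=\liminf_m\mathbb E\max_{0\le l\le n}y_{m\tau+l}$. All $\mathbb Ev_i$ are nonnegative, and at least half of the indices $j$ satisfy $j\ge n$. The bounded sequences $\mathbb Ex_i$ and $\mathbb Ev_i$ have asymptotically equal time averages. Hence $\limsup\mathbb Ex_i\ge\mathcal G/2$. We bound $\mathcal G$ for two noise laws.

*Gaussian noise with $\|s_i\|_q=1$.* In the stationary limit, $\mathbb Ey_j^2\ge c\mu$ and

$$\mathbb E(y_j-y_l)^2=\frac{2\mu\,\mathbb Es_1^2}{2-\mu}\big(1-(1-\mu)^{|j-l|}\big)\ge c\mu\min\{1,\mu|j-l|\}.$$

The two endpoints of the window give $\mathcal G\ge c\min\{\sqrt\mu,\mu\sqrt\tau\}$. Sudakov's inequality [19] states that $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $d$ have expected maximum at least $cd\sqrt{\log N}$. Applied to times $h$ apart, it gives $\mathcal G\ge c\sqrt{\mu\log(1+\lfloor n/h\rfloor)}$. Together these bounds give $\mathcal G\ge c\mu\sqrt\tau$ for $\mu\tau\le1$, and $\mathcal G\ge c\sqrt{\mu\log(e\mu\tau)}$ for $\mu\tau>1$.

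*Impulsive noise.* Let $s_i=\pm\tau^{1/q}$ with probability $1/(2\tau)$ each, and $s_i=0$ otherwise. By symmetry, the expected maximum of $y$ over the window is half its expected range. An impulse occurs among the $n$ steps with probability at least $1-e^{-1/3}$. The sign of the first impulse is independent of the preceding value of $y$. By Jensen's inequality, the resulting increment has conditional mean absolute value at least $\mu\tau^{1/q}$. Thus $\mathcal G\ge c\mu\tau^{1/q}$.

Choose the Gaussian law if $\mu\tau\le1$, and otherwise the law with the larger bound. This proves the claim for $\beta_i$. The second claim follows from $\|Z_i\|_2\ge\max\{\beta_i,\|y_i\|_2\}$, since $\varphi\ge\sqrt\mu$ when $\mu\tau>1$.

(c) Take one agent per team, with losses $\frac12x^2+\xi_ixy$ and $\frac12y^2+\xi_ixy$. The common samples $\xi_i$ are i.i.d., equal to $\pm4/\mu$ with probability $\varpi=\frac12(\mu/4)^q$ each, and zero otherwise. The risks are decoupled, so (D) holds. Since $\mathbb E|\xi_i|^q=1$, (6) holds with $\sigma=1$.

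Start all variables at one and use the same link rule in both directions. The teams then have identical variables, with

$$w_i=(1-\mu)w_{i-1}-\mu\xi_iv_{i-1}.$$

Divide time into periods of length $n=\lfloor\tau/2\rfloor$. In each period the link opens exactly once, setting $v_i=w_{i-1}$. It does so at the first time with $|w_{i-1}|\ge4|v_{i-1}|$, or at the end of the period if there is no such time. Any $\tau$ consecutive steps contain a full period, so the lag is $\tau$.

At each step before the opening, an impulse of the appropriate sign occurs with conditional probability at least $\varpi$ and makes $|w_i|\ge4|v_i|$. Since $n-1\ge1/\varpi$,

$$\mathbb P\big(|v_{(m+1)n}|\ge4|v_{mn}|\ \big|\ \mathcal F_{mn}\big)\ge1-(1-\varpi)^{n-1}\ge\tfrac12.$$

Hence $\mathbb E|v_{mn}|\ge2^m$. The strategies diverge as well, because symmetry of $\xi_i$ gives $\mathbb E|w_{mn+1}|\ge\mu\,\mathbb E|\xi_1|\,\mathbb E|v_{mn}|$. □

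## 5. CONCLUSION

We obtained stability and MSD guarantees for CD that are uniform in the cross-team links. Monotonicity tolerates lags of order $1/\mu$, while the small-gain condition tolerates every persistent oblivious schedule. Links that react to the data have a cost even in small-gain games. Under the fourth-moment noise bound of [2], the worst-case MSD has order $\mu$ for $\tau\le1/\mu$ and order $\mu\log(e\mu\tau)+\mu^2\sqrt\tau$ beyond that, until stability can fail at lags of order $\mu^{-4}$. These sharpness statements concern orders of magnitude in the worst case over games and noise laws. The exact leading constant for a given game under long adaptive lags remains open.

## 6. REFERENCES

[1] S. Vlaski and A. H. Sayed, "Competing adaptive networks," in *Proc. IEEE SSP*, 2021, pp. 71–75.

[2] V. Shashkov, F. R. M. Pavan, H. Cai, and A. H. Sayed, "Stability and performance analysis of diffusion learning for two-network competing problems," in *Proc. IEEE MLSP*, 2025.

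[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Foundations and Trends in Machine Learning*, vol. 7, no. 4–5, pp. 311–801, 2014.

[4] Y. Zhao, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over adaptive competing networks," *IEEE Transactions on Signal Processing*, vol. 74, pp. 1141–1155, 2026.

[5] W. Perng, V. Shashkov, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over multi-team network games," in *Proc. IEEE ICASSP*, 2026.

[6] Y. Zhao, H. Cai, and A. H. Sayed, "On the convergence speed-accuracy trade-off in competing network learning," in *Proc. IEEE MLSP*, 2026.

[7] Y. Wei and C. Wang, "When does opponent inference hurt? Topology-dependent centroid bias in competing diffusion networks," arXiv:2612.33366, 2026.

[8] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," arXiv:2003.10871, 2020.

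[9] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[10] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[11] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

[12] A. Adibi et al., "Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling," arXiv:2402.11800, 2024.

[13] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

[14] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, vol. 1, pp. 19–42, 1973.

[15] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, pp. 100–118, 1975.

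[16] S. E. Graversen and G. Peskir, "Maximal inequalities for the Ornstein–Uhlenbeck process," *Proceedings of the American Mathematical Society*, vol. 128, pp. 3035–3041, 2000.

[17] S. Cox and J. van Winden, "Sharp supremum and Hölder bounds for stochastic integrals indexed by a parameter," arXiv:2409.13615, 2024.

[18] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory of Probability and Its Applications*, vol. 16, pp. 643–660, 1971.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
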